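# Limits of One-Round Distributed Variance Estimation for Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard errors for quantile regression depend on a density-weighted second moment matrix. If the conditional density has two bounded continuous derivatives, Powell's kernel method estimates this matrix from $N$ observations at rate $N^{-2/5}$. Volgushev, Chao and Cheng (2019) showed that the average of $S$ local Powell estimators keeps this rate when $S=o(N^{2/5}/\log N)$, and asked whether the condition is sharp. We answer this question and determine how far any one-round procedure can go. We work at a fixed quantile level, with a fixed number $m$ of bounded regressors that include an intercept.

Suppose that $N/S\to\infty$. With a bandwidth of order $N^{-1/5}$, the average keeps the rate if and only if $S=O(N^{2/5})$. Omitting the exactly fitted observations extends the range to $S=O(N^{3/5})$. If the expected message length is a sufficiently large multiple of $\log N$ bits, some one-round procedure attains the rate uniformly over the model if and only if $S=O(N^{3/5}(\log N)^{2/m})$. Two rounds attain it for every $S$.

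More generally, we find the one-round minimax rate for every $S$, every integer smoothness of at least two, and every budget above a multiple of $\log N$ bits. The bounds differ by at most a factor $\log N$, and match up to constants away from one phase boundary. Unlike the full-sample exponent, the one-round exponent can depend on $m$.

## 1. Introduction

When $N$ observations are spread over $S$ machines, each holding $n=N/S$ of them, the simplest way to fit a model is to fit it on every machine and average. Volgushev, Chao and Cheng (2019), cited below as VCC, studied this method for quantile regression. In a linear model of fixed dimension, they showed that the averaged coefficient has the limit law of the full-sample, or oracle, estimator when $S=o(N^{1/2}/\log N)$, and that $S=o(N^{1/2})$ is necessary. To use the limit law one needs its covariance matrix,
$$
\Sigma=\tau(1-\tau)J^{-1}VJ^{-1},\qquad V=E[ZZ^\top],\qquad J=E[ZZ^\top f(0|Z)]. \tag{1.1}
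$$
Here $\tau$ is the quantile level, $Z\in\mathbb R^m$ is the regressor, and $f(\cdot|Z)$ is the conditional density of the error. The difficult part is $J$. For twice differentiable densities, the kernel estimator of Powell (1986) converges at rate $N^{-2/5}$ (Kato, 2012).

VCC gave two ways of reproducing this rate. One broadcasts the averaged coefficient and so takes a second round of communication. The other takes one round and averages local Powell estimators. For the second they required $S=o(N^{2/5}/\log N)$, which is stronger than the condition for the coefficient itself. They left its sharpness open (Section 4.2, after Theorem 4.4 in the arXiv version). This raises two questions. Is the restriction needed for their estimator? Is some such restriction needed for every one-round procedure?

We first show that the exponent $2/5$ is sharp for their estimator. A regression quantile passes exactly through some observations, and each of these receives the full kernel weight. With bandwidth $h$ this adds a term of order $1/(nh)$, which averaging does not reduce. If these observations are omitted, the remaining bias caused by local fitting is $O(1/n)$, uniformly in $h$. The oracle rate is then kept for $S=O(N^{3/5})$, which covers the whole range of the oracle rule for the coefficient.

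Our main result is that the exponent $3/5$ is a limit on all one-round procedures with short messages. We also find what is attainable beyond it. Let $S\asymp N^\sigma$, let the density be twice differentiable as above, and let each machine send a sufficiently large multiple of $\log N$ bits on average. This budget suffices for the averaging methods just described. Put $\sigma_m=(4m+5)/(6m+5)$. Under conditions (A1)–(A3) of Section 3, the minimax error for $J$ has the following order.

| Number of machines | One-round minimax error |
|---|---|
| $0\le\sigma\le 3/5$ | $N^{-2/5}$ |
| $3/5<\sigma<\sigma_m$ | $N^{-(m+2-m\sigma)/(m+5)}(\log N)^{-2/(m+5)}$ |
| $\sigma_m<\sigma\le1$ | $N^{-(1+\sigma)/5}$ |

The error is largest at $\sigma=\sigma_m$, where it is $N^{-(2m+2)/(6m+5)}$ up to logarithms. This exponent is $4/11$ for the density at a univariate quantile and decreases to $1/3$ as $m$ grows. With a second round, the rate is $N^{-2/5}$ throughout.

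The reason for the loss is that $J$ is determined by the density in a slab of thickness $h$ around the quantile hyperplane. A single machine knows the hyperplane only to within $n^{-1/2}$ in each of $m$ directions. Once $h<n^{-1/2}$, it faces about $(h\sqrt n)^{-m}$ candidate slabs and cannot tell which one the master will need. It can summarize a few of these slabs, or it can forward a few of the roughly $\sqrt n$ observations that lie in any of them. We prove that, away from the boundary between their regimes, the better of these two strategies is rate optimal.

Discarding zero residuals is an old device in sparsity estimation; see Koenker (2005, Section 4.10). Franguridi, Gafarov and Wüthrich (2020) identified the point mass of the residuals at zero as a source of bias in the coefficient estimator. Our contribution on this point is its effect on the admissible number of machines. Chen, Liu and Zhang (2019) and Tan, Battey and Zhou (2022) relax restrictions on $S$ by using several rounds. Kernel covariance estimators based on locally fitted residuals also occur in panels, where Chiang and Wu (2026) prove consistency. We know of no earlier one-round lower bound for (1.1) that exceeds the full-sample bound.

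Minimax theory under bit constraints has been developed by Zhang et al. (2013), Zhu and Lafferty (2018), Szabó and van Zanten (2020) and Acharya et al. (2021), among others. Liu (2023) showed that interaction helps in estimating a density at a known point when two parties hold different coordinates of the data. Here every machine holds complete observations, and the difficulty is that the place of evaluation is unknown. Our lower bound uses the hide-and-seek idea of Shamir (2014) and extends the sub-Gaussian score argument of Barnes, Han and Özgür (2020). Two further steps are needed. The hidden location is the regression quantile itself, so it affects the law of the data under both hypotheses. Also, the scores are sparse and far from Gaussian in the last regime of the table.

Section 2 defines the estimators and the communication model. Section 3 states the main results, and Section 4 describes procedures that attain the upper bound. Proofs are in Appendices A–C.

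**Notation.** We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $\|\cdot\|_{\rm op}$ for the operator norm. The check function is $\rho_\tau(u)=u(\tau-\mathbf 1\{u\le0\})$. Maximum and minimum are denoted by $\vee$ and $\wedge$. Unless stated otherwise, positive constants $c,C,C_0,\dots$ depend only on $m$, $\tau$ and the constants in (A1)–(A3). The values of $c$ and $C$ may change between occurrences.

## 2. Variance estimation in one round

Machine $s$ holds $(Z_{is},Y_{is})_{i\le n}$. All $N=nS$ observations are independent copies of $(Z,Y)$, where
$$
Y=Z^\top\beta+\varepsilon,\qquad P(\varepsilon\le0\mid Z)=\tau .
$$
As in VCC, let $\hat\beta^s$ be the minimizer of $\sum_i\rho_\tau(Y_{is}-Z_{is}^\top b)$ of smallest norm. Write $\hat\varepsilon_{is}=Y_{is}-Z_{is}^\top\hat\beta^s$. The *pooled Powell estimator* and its *trimmed* version are
$$
\bar J^P=\frac1{2Nh}\sum_{s,i}Z_{is}Z_{is}^\top\mathbf 1\{|\hat\varepsilon_{is}|\le h\},\qquad
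\bar J^0=\frac1{2Nh}\sum_{s,i}Z_{is}Z_{is}^\top\mathbf 1\{0<|\hat\varepsilon_{is}|\le h\}.
$$
Each is an average of $S$ locally computed matrices, and
$$
\bar J^P=\bar J^0+\frac{\bar A}{2nh},\qquad \bar A=\frac1S\sum_{s,i}Z_{is}Z_{is}^\top\mathbf 1\{\hat\varepsilon_{is}=0\}. \tag{2.1}
$$
The oracle estimator $\hat J_{or}$ is $\bar J^P$ computed with all the data on one machine. We write $J^*$ for the infeasible version of $\bar J^P$ that uses the true errors $\varepsilon_{is}$.

A general *one-round procedure* may use a random element $\omega$ that is independent of the data and known to all parties. Machine $s$ sends a finite binary string $\Pi_s$, which is a measurable function of its sample and $\omega$. The master computes an estimator $\hat J$ from $(\omega,\Pi_1,\dots,\Pi_S)$. The procedure has *budget* $B$ on a model $\mathcal P$ if the lengths satisfy $E_P|\Pi_s|\le B$ for all $s$ and all $P\in\mathcal P$. The minimax error is
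$$
\mathcal R(S,n,B)=\inf\Big\{r:\ \sup_{P\in\mathcal P}P(\|\hat J-J\|>r)\le\tfrac14\ \text{ for some procedure with budget }B\Big\}. \tag{2.2}
$$
A lower bound for expected lengths applies in particular to messages of at most $B$ bits.

**Remark 2.1.** The matrix $V$ can be estimated at rate $N^{-1/2}$ with $O(\log N)$ bits per machine. On positive definite matrices, the map $(J,V)\mapsto(\Sigma,V)$ is smooth, and so is its inverse,
$$
J=\{\tau(1-\tau)\}^{1/2}\,V^{1/2}(V^{1/2}\Sigma V^{1/2})^{-1/2}V^{1/2}.
$$
The rates below are therefore also the rates for $\Sigma$.

## 3. Theoretical analysis

Fix $m\ge1$, $\tau\in(0,1)$, $M\ge1$ and an integer $\alpha\ge2$. Let $\mathcal P_\alpha$ be the set of distributions that satisfy the following conditions.

- **(A1)** The first coordinate of $Z$ is $1$, $\|Z\|\le M$, and $\lambda_{\min}(V)\ge1/M$.
- **(A2)** $\|\beta\|\le M$, and $\varepsilon$ has a conditional density with $f(0|z)\ge1/M$ for all $z$.
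- **(A3)** Each $f(\cdot|z)$ is $\alpha$ times continuously differentiable, and its derivatives of orders $0,\dots,\alpha$ are bounded in absolute value by $M$.

The question of VCC concerns $\alpha=2$. The regressors may be discrete or continuous, and the errors need not have any moments.

### 3.1. Averaged kernel estimators

**Theorem 3.1.** *For all $P\in\mathcal P_2$, $n\ge2$, $S\ge1$ and $h>0$,*
$$
\big(E\|\bar J^0-J^*\|^2\big)^{1/2}\le C\Big(\frac1n+\frac1{h\,n^{1/4}N^{1/2}}+\frac1{N^{1/2}}\Big). \tag{3.1}
$$
*Moreover, $\|\bar A\|\le mM^2$ almost surely, and $P(\bar A_{11}<1/2)\le Cn^{-1/2}$.*

VCC bounded the effect of local fitting by a remainder of order $\log n/(nh)$. Theorem 3.1 and (2.1) show that a term of order $1/(nh)$ is present and that it comes from the zero residuals. The next corollary answers their question.

**Corollary 3.2 (Oracle rule for $\bar J^P$).** *Fix any $P\in\mathcal P_2$ and let $n\to\infty$.*

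1. *Let $h\asymp N^{-1/5}$. Then $\bar J^P-J=O_P(N^{-2/5})$ if and only if $S=O(N^{2/5})$. Also, $\bar J^P-\hat J_{or}=o_P(N^{-2/5})$ if and only if $S=o(N^{2/5})$.*
2. *Suppose that $E f''(0|Z)>0$ and $S/N^{2/5}\to\infty$. There is $c_P>0$ such that, for every deterministic sequence $h\to0$,*
$$
P\big(\|\bar J^P-J\|\ge c_Pn^{-2/3}\big)\to1 .
$$
*The order $n^{-2/3}$, which is larger than $N^{-2/5}$, is attained by $h=n^{-1/3}$.*

Thus no other choice of a vanishing bandwidth repairs the estimator in general. The condition in the second part holds for normal errors at $\tau=0.1$ and $\tau=0.9$, two of the cases simulated by VCC.

**Corollary 3.3 (Oracle rule for $\bar J^0$).** *Let $P\in\mathcal P_2$ and $h\asymp N^{-1/5}$. If $S=O(N^{3/5})$, then $\bar J^0-J=O_P(N^{-2/5})$. If $S=o(N^{3/5})$, then $\bar J^0-\hat J_{or}=o_P(N^{-2/5})$.*

### 3.2. Arbitrary one-round procedures

From now on, (2.2) refers to $\mathcal P=\mathcal P_\alpha$. Define three bandwidths,
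$$
h_0=N^{-\frac1{2\alpha+1}},\qquad
h_1=\big(NBn^{m/2}\big)^{-\frac1{2\alpha+1+m}},\qquad
h_2=\Big(\frac{\sqrt n\log N}{NB}\Big)^{\frac1{2\alpha+1}},
$$
and put
$$
r_j=h_j^\alpha,\qquad r=r_0\vee(r_1\wedge r_2). \tag{3.2}
$$
Here $r_0$ is the full-sample rate. The rate $r_1$ corresponds to summarizing about $B$ candidate slabs per machine, and $r_2$ to forwarding about $B/\log N$ observations per machine.

**Theorem 3.4.** *Let $M$ be sufficiently large, depending only on $m,\tau,\alpha$. For all sufficiently large $N$, all factorizations $N=nS$ and all $B\ge1$,*
$$
\mathcal R(S,n,B)\ge c\Big\{r_0\vee\Big(r_1\wedge\frac{r_2}{\log N}\Big)\Big\}. \tag{3.3}
$$
*For each $a>0$ there are $c_a>0$ and $N_a$ such that, if $N\ge N_a$ and $r_2\le N^{-a}r_1$, then*
$$
\mathcal R(S,n,B)\ge c_a\,r. \tag{3.4}
$$

**Theorem 3.5.** *There is $C_0$ such that, for all sufficiently large $N$, all factorizations $N=nS$ and all $B\ge C_0\log N$,*
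$$
\mathcal R(S,n,B)\le C\,r .
$$

Under the conditions of both theorems, $cr/\log N\le\mathcal R\le Cr$. The minimax error has exact order $r$ if $r_1\le r_2/\log N$, if $r_2\le N^{-a}r_1$, or if $r=r_0$. We do not determine the logarithmic factor in the remaining zone, where $r_1$ and $r_2$ nearly cross. The table in the introduction is the case $\alpha=2$, $B\asymp\log N$.

**Corollary 3.6 (Largest number of machines).** *Let $M$ be as in Theorem 3.4. Suppose that $n\to\infty$ and $C_0\log N\le B=O(\log N)$. Then $\mathcal R(S,n,B)=O(N^{-\alpha/(2\alpha+1)})$ if and only if*
$$
S=O\Big(N^{\frac{2\alpha-1}{2\alpha+1}}(\log N)^{2/m}\Big).
$$

For $\alpha=2$, the trimmed average therefore comes within a factor $(\log N)^{2/m}$ of the largest possible number of machines. The condition $n\to\infty$ is needed, because a machine with boundedly many observations can forward all the relevant ones.

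**Remark 3.7.** Fix a compact interval $\mathcal T\subset(0,1)$ containing $\tau$, and let $M$ and the constants depend on $\mathcal T$. The proof of Theorem 3.4 uses one known design distribution. Its conditional quantiles are linear at every level in $\mathcal T$, and the conditional density at these quantiles is at least $1/2$. The lower bound thus holds in the correctly specified model of VCC, and fitting additional quantile levels within the budget cannot avoid it. The two hypotheses that are compared have proportional matrices $J$. Hence the bound also holds for the asymptotic standard deviation of any single coefficient.

## 4. Procedures that attain the upper bound

The procedures below use $\alpha$ and $M$. They involve constants $C_1\ge1$ and $S_0\ge2$, which are chosen in Appendix C. Put
$$
h=h_0\vee(h_1\wedge h_2),\qquad \delta=C_1n^{-1/2},\qquad n'=\lceil n/2\rceil .
$$
Unless another precision is specified, real numbers are sent to within $N^{-2}$.

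### 4.1. Locating the hyperplane

Every machine fits a regression quantile to $\lfloor n/2\rfloor$ of its observations. It projects the fit onto the ball of radius $M$, rounds it to $N^{-1}\mathbb Z^m$, and sends the resulting *pilot* $b_s$. If $n=1$, take $b_s=0$. Number the remaining observations $i=1,\dots,n'$, and let $e_{is}=Y_{is}-Z_{is}^\top b_s$. Call such an observation *close* if $|e_{is}|\le5M\delta$. The master *retains* the machines with $\|b_s-b_1\|\le2\delta$.

If $S<S_0$, the master sets $\tilde\beta=b_1$, and all machines belong to the second group below. Otherwise the machines are divided in advance into two groups whose sizes differ by at most one. A machine in the first group sends
$$
U_s=\frac1{n'}\sum_{i\le n'}Z_{is}(\mathbf 1\{e_{is}\le0\}-\tau).
$$
It also sends $(Z_{is},e_{is},\mathbf 1\{e_{is}\le0\})$ for each close observation among its first $k=n'\wedge\lceil\sqrt n\rceil$. Define
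$$
d(e,u)=\rho_\tau(e-u)-\rho_\tau(e)-u(\mathbf 1\{e\le0\}-\tau)=
\begin{cases}(u-e)_+,&e>0,\\ (e-u)_+,&e\le0.\end{cases}
$$
Let $\mathcal S_1$ be the set of retained machines in the first group. The master takes $\tilde\beta$ to minimize the convex function
$$
\Phi(b)=\frac1{|\mathcal S_1|}\sum_{s\in\mathcal S_1}\Big\{U_s^\top b+\frac1k\sum_{i\le k}\mathbf 1\{|e_{is}|\le5M\delta\}\,d\big(e_{is},Z_{is}^\top(b-b_s)\big)\Big\} \tag{4.1}
$$
over $\|b-b_1\|\le2\delta$. Here and below, an empty average is zero. Keeping only the observations near a preliminary fit, and summarizing the others linearly, goes back to Portnoy and Koenker (1997).

### 4.2. Estimating the matrix

Let $K$ be a Lipschitz kernel supported on $[-1,1]$, with $\int K=1$ and $\int u^jK(u)\,du=0$ for $1\le j<\alpha$. Write $K_h=h^{-1}K(\cdot/h)$. The second group sends its messages in the same round as the first, without knowing $\tilde\beta$.

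*Lattice scheme, used if $h_1\le h_0\vee h_2$.*

1. Machine $s$ lists, in a fixed order, the points of $h\mathbb Z^m$ within distance $4\delta+\alpha\sqrt m\,h$ of $b_s$. It selects $\lceil B\rceil$ cyclically consecutive points from a uniformly random start. If the list is shorter, it selects all of them.
2. At each selected point $v$ it computes
$$
T_s(v)=\frac1{n'}\sum_{i\le n'}Z_{is}Z_{is}^\top K_h(Y_{is}-Z_{is}^\top v).
$$
It rounds each entry, randomly and without bias, to an adjacent multiple of $(nh)^{-1/2}$. It sends the first matrix of integers and then the successive differences, using $O(\log(2+|j|))$ bits for an integer $j$.
3. At each of the $\alpha^m$ nodes $h(\lfloor\tilde\beta/h\rfloor+\{0,\dots,\alpha-1\}^m)$, the master averages the reports from retained machines. It evaluates the tensor product Lagrange interpolant of these averages at $\tilde\beta$.

*Forwarding scheme, used if $h_1>h_0\vee h_2$.*

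1. Machine $s$ sends $(Z_{is},e_{is})$ for each close observation among its first $k'=n'\wedge\lceil\sqrt nB/\log N\rceil$.
2. For each retained machine, the master sums $Z_{is}Z_{is}^\top K_h(Y_{is}-Z_{is}^\top\tilde\beta)/k'$ over the observations received. It averages these sums.

If a second round is available, the master can instead broadcast $\tilde\beta$ and average the matrices $T_s(\tilde\beta)$ over the second group, with $h=h_0$.

**Corollary 4.1 (Two rounds).** *For all sufficiently large $N$ and every factorization $N=nS$, this two-round procedure uses $O(\log N)$ expected bits per machine. Its error is at most $CN^{-\alpha/(2\alpha+1)}$ with probability at least $3/4$, uniformly over $\mathcal P_\alpha$.*

The second round is the one proposed by VCC in their Section S.1. Using $\tilde\beta$ in place of the averaged coefficient removes the restriction on $S$.

## Appendix A. Proofs for Section 3.1

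### A.1. Regression quantiles with a linear perturbation

Let $F(\cdot|z)$ be the conditional distribution function of $\varepsilon$. Put
$$
\mathcal L(b)=E[\rho_\tau(Y-Z^\top b)-\rho_\tau(\varepsilon)],\qquad
\mu(b)=\nabla\mathcal L(b)=E[Z(\mathbf 1\{Y\le Z^\top b\}-\tau)].
$$
We have $\mu(\beta)=0$, and the Hessian of $\mathcal L$ is $E[ZZ^\top f(Z^\top(b-\beta)|Z)]$. With $\delta_0=1/(2M^3)$, conditions (A1)–(A3) give
$$
\mathcal L(b)\ge\frac{\|b-\beta\|^2}{4M^2},\qquad \|\mu(b)-J(b-\beta)\|\le C\|b-\beta\|^2\qquad(\|b-\beta\|\le\delta_0). \tag{A.1}
$$

We use symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) in the following form. Let $(\varphi_i,x_i)$ be independent pairs, where $x_i\in\mathbb R^m$ and $\varphi_i$ is a $1$-Lipschitz function with $\varphi_i(0)=0$. Then
$$
E\sup_{\|u\|\le t}\Big|\sum_i\{\varphi_i(x_i^\top u)-E\varphi_i(x_i^\top u)\}\Big|\le4t\Big(\sum_iE\|x_i\|^2\Big)^{1/2}. \tag{A.2}
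$$

Almost surely, no $b$ fits more than $m$ observations exactly. Indeed, given the regressors, any $m+1$ responses have a joint density, while the corresponding fitted values lie in a subspace of dimension at most $m$.

For $k\ge1$ and deterministic $w\in\mathbb R^m$, let
$$
G_{k,w}(b)=\sum_{i\le k}\rho_\tau(Y_i-Z_i^\top b)-w^\top b .
$$
Let $\beta_k(w)$ be its minimizer of smallest norm over the ball $\|b-\beta\|\le\delta_0$.

**Lemma A.1.** *The following hold uniformly in $k\ge1$ and $\|w\|\le M$.*

1. *For $0<t\le\delta_0$, with probability at least $1-Ce^{-ckt^2}$, we have $G_{k,w}(b)>G_{k,w}(\beta)$ for all $b$ with $\|b-\beta\|\ge t$.*
2. *$E\|\beta_k(w)-\beta\|^2\le C/k$ and $\|E\beta_k(w)-\beta\|\le C/k$.*

The second part removes the logarithm from the leave-one-out bias bound of VCC in fixed dimension. Its proof combines exchangeability with a count of the exact fits, as Gibbs, Cherian and Candès (2025) do for prediction sets.

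*Proof.* Let $\Xi$ be the supremum of $|k^{-1}\{G_{k,0}(b)-G_{k,0}(\beta)\}-\mathcal L(b)|$ over $\|b-\beta\|\le t$. By (A.2), $E\Xi\le4Mt/\sqrt k$. Changing one observation changes $\Xi$ by at most $2Mt/k$. On the sphere $\|b-\beta\|=t$,
$$
k^{-1}\{G_{k,w}(b)-G_{k,w}(\beta)\}\ge\frac{t^2}{4M^2}-\Xi-\frac{Mt}k .
$$
If $kt^2$ exceeds a large constant, the right side is positive unless $\Xi-E\Xi\ge t^2/(8M^2)$. By the bounded differences inequality, this has probability at most $e^{-ckt^2}$. Convexity extends the conclusion beyond the sphere. For bounded $kt^2$ the claim is trivial. This proves the first part, and integrating the tail gives the second moment bound.

For the bias, take $k+1$ observations. Let $\hat b=\beta_{k+1}(w)$, with residuals $\hat\varepsilon_i$, and let $b^{-i}$ be the same estimator computed without observation $i$.

If $\hat\varepsilon_i\ne0$, then $Y_i-Z_i^\top b^{-i}$ has the same sign as $\hat\varepsilon_i$. Otherwise some point of the segment from $\hat b$ to $b^{-i}$ would fit observation $i$ exactly. At that point the criterion without observation $i$ is no larger than at $\hat b$, by convexity, and the $i$th term is strictly smaller. This contradicts the definition of $\hat b$.

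Outside an event of probability $Ce^{-ck}$, the point $\hat b$ is interior to the ball. Then $\sum_iZ_ia_i=-w$ for some $a_i\in[\tau-1,\tau]$, with $a_i=\tau-\mathbf 1\{\hat\varepsilon_i\le0\}$ whenever $\hat\varepsilon_i\ne0$. At most $m$ residuals vanish, so
$$
\Big\|\sum_{i\le k+1}Z_i\big(\mathbf 1\{Y_i\le Z_i^\top b^{-i}\}-\tau\big)\Big\|\le(m+1)M .
$$
On the exceptional event the left side is at most $(k+1)M$. Each summand has expectation $E\mu(\beta_k(w))$. Hence $\|E\mu(\beta_k(w))\|\le C/k$, and (A.1) together with the second moment bound completes the proof. $\square$

### A.2. Proof of Theorem 3.1

Consider one machine and drop the index $s$. Let $\Delta$ be the difference between its trimmed estimator and its version of $J^*$. Then $\bar J^0-J^*$ is the average of $S$ independent copies of $\Delta$. For (3.1) it suffices to prove
$$
\|E\Delta\|\le\frac Cn,\qquad E\|\Delta\|^2\le C\Big(\frac1{n^{3/2}h^2}+\frac1n\Big). \tag{A.3}
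$$

**Step 1: the mean.** Condition on $Z_n=z$. Let $\beta^+$ be the unconstrained minimizer of $G_{n-1,\tau z}$ of smallest norm, when a minimizer exists. It does not depend on $Y_n$.

On the open half-space $H=\{b:Y_n>z^\top b\}$, the convex functions $G_{n,0}$ and $G_{n-1,\tau z}$ differ by a constant. A minimizer of either function that lies in $H$ is a local, and hence global, minimizer of the other. When there is such a point, the two convex sets of minimizers coincide within $H$. A local minimum of the norm on a convex set is global. It follows that $\hat\beta\in H$ if and only if $\beta^+$ exists and lies in $H$, and in that case $\hat\beta=\beta^+$. Therefore
$$
\{0<\hat\varepsilon_n\le h\}=\{\beta^+\text{ exists},\ 0<Y_n-z^\top\beta^+\le h\}.
$$

Put $\psi(u)=\{F(u+h|z)-F(u|z)\}/(2h)$. This function and its first two derivatives are bounded by $M/2$, whatever the value of $h$. By Lemma A.1, $\beta^+$ exists and equals $\beta_{n-1}(\tau z)$ outside an event of probability $Ce^{-cn}$. Integrating over $Y_n$, expanding $\psi$ at zero and using the second part of that lemma, we obtain
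$$
\frac{P(0<\hat\varepsilon_n\le h\mid Z_n=z)}{2h}=E\psi\big(z^\top\{\beta_{n-1}(\tau z)-\beta\}\big)+O(e^{-cn})=\psi(0)+O(1/n).
$$
The error is uniform in $z$ and $h$. Negative residuals are handled in the same way, with $w=(\tau-1)z$. Multiplying by $zz^\top$ and integrating over $z$ proves the first bound in (A.3).

**Step 2: the second moment.** Fix an entry $(j,l)$ and define
$$
g_b=Z^{(j)}Z^{(l)}\big(\mathbf 1\{|Y-Z^\top b|\le h\}-\mathbf 1\{|\varepsilon|\le h\}\big).
$$
Write $\mathbb P_n$ for the empirical measure and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. Since at most $m$ residuals vanish,
$$
|\Delta_{jl}|\le\frac{|\mathbb G_ng_{\hat\beta}|}{2h\sqrt n}+\frac{|Pg_{\hat\beta}|}{2h}+\frac{mM^2}{2nh}. \tag{A.4}
$$
The bounds on $f$ and $f'$ give $|Pg_b|/h\le C(\|b-\beta\|\wedge1)$. By Lemma A.1, the middle term of (A.4) has second moment at most $C/n$.

The functions $g_b$ form a VC-subgraph class whose index is bounded in terms of $m$. For such a class with envelope $\bar g$,
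$$
E\sup|\mathbb G_ng|^4\le C\,E(\mathbb P_n\bar g^2)^2
$$
(van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). When $\|b-\beta\|\le t$, an envelope is $M^2\mathbf 1\{\,||\varepsilon|-h|\le Mt\}$, and the event in this indicator has probability at most $Ct$. Thus
$$
\Big(E\sup_{\|b-\beta\|\le t}|\mathbb G_ng_b|^4\Big)^{1/2}\le Ct\qquad(t\ge n^{-1/2}).
$$
For the supremum over all $b$, the bound is $C$.

Split according to the shells $(i-1)/\sqrt n\le\|\hat\beta-\beta\|<i/\sqrt n$ within radius $\delta_0$, and the event $\|\hat\beta-\beta\|\ge\delta_0$. The Cauchy–Schwarz inequality and Lemma A.1 give
$$
E|\mathbb G_ng_{\hat\beta}|^2\le C\sum_{i\ge1}\frac i{\sqrt n}e^{-c(i-1)^2}+Ce^{-cn}\le\frac C{\sqrt n}.
$$
Substitution in (A.4) proves the second bound in (A.3).

**Step 3: the zero residuals.** The bound on $\|\bar A\|$ holds because each machine has at most $m$ zero residuals. Suppose that a machine has none. Its criterion is then affine near the minimizer $\hat\beta$, and so is constant there. Since $\hat\beta$ has smallest norm, $\hat\beta=0$. The derivative with respect to the intercept vanishes, so $\#\{i:Y_i<0\}=n\tau$.

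By Stirling's formula, a binomial variable with $n$ trials takes the value $n\tau$ with probability at most $Cn^{-1/2}$, whatever its success probability. Finally, $\bar A_{11}$ is at least the fraction of machines that have a zero residual. Markov's inequality finishes the proof. $\square$

### A.3. Proofs of Corollaries 3.2 and 3.3

A Taylor expansion, dominated convergence and a variance calculation give, as $h\to0$,
$$
J^*-J=\frac{h^2}6E[ZZ^\top f''(0|Z)]+o(h^2)+O_P\big((Nh)^{-1/2}\big). \tag{A.5}
$$

Let $h\asymp N^{-1/5}$. Then $J^*-J=O_P(N^{-2/5})$. Theorem 3.1 with $S=1$ and (2.1) give $\hat J_{or}-J^*=O_P(N^{-1/2})$. With $x=S/N^{3/5}$, the right side of (3.1) has order
$$
N^{-2/5}(x+x^{1/4})+N^{-1/2}.
$$
This proves Corollary 3.3.

The middle term of (3.1) equals $(nh)^{-1}n^{1/4}S^{-1/2}$. It is $o(N^{-2/5})$ when $n\ge\sqrt N$, and $o(1/(nh))$ when $n\le\sqrt N$. Hence
$$
\bar J^P-J^*=\frac{\bar A}{2nh}+o_P\Big(\frac1{nh}+N^{-2/5}\Big).
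$$
Here $1/(nh)\asymp SN^{-4/5}$, and $1/2\le\|\bar A\|\le mM^2$ with probability tending to one. The first part of Corollary 3.2 follows.

For the second part, let $h\to0$ be arbitrary and put $u=h^2+1/(nh)$, so that $u\ge n^{-2/3}$. By assumption, $n=o(N^{3/5})$. The inequality $u\ge(h^2)^{1/6}(nh)^{-5/6}$ gives
$$
(Nh)^{-1/2}\le(n/N^{3/5})^{5/6}\,u=o(u).
$$
Also $n^{1/4}S^{-1/2}\to0$, so every term in (3.1) is $o(u)$. By (2.1) and (A.5),
$$
\bar J^P-J=\frac{h^2}6E[ZZ^\top f''(0|Z)]+\frac{\bar A}{2nh}+o_P(u).
$$
The $(1,1)$ entry is at least $c_Pu$ with probability tending to one. The whole matrix is $O_P(u)$, which is $O_P(n^{-2/3})$ for $h=n^{-1/3}$. $\square$

## Appendix B. Proof of Theorem 3.4

### B.1. An information inequality for sparse scores

**Lemma B.1.** *Let $v_1,\dots,v_k$, with $k\le n$, be independent and identically distributed centered vectors in $\mathbb R^D$. Suppose that $\|v_i\|^2\le\kappa$ and $n\|Ev_iv_i^\top\|_{\rm op}\le\gamma\kappa$. Let $W=\sum_iv_i$, and let $\Pi$ be any random finite binary string. For all $t\ge\gamma$ and $\zeta>0$,*
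$$
E\big\|E[W\mid\Pi]\big\|^2\le C\kappa\Big\{\Big(\gamma e^\zeta+\frac t\zeta\Big)(1+E|\Pi|)+n^2D\Big(\frac{e\gamma}t\Big)^t\Big\},
$$
*where $C$ is an absolute constant.*

*Proof.* Let $\Omega=\{\|\sum_iv_iv_i^\top\|_{\rm op}\le t\kappa\}$. The matrices $v_iv_i^\top$ are independent and positive semidefinite, have norm at most $\kappa$, and have an expected sum of norm at most $\gamma\kappa$. Under these conditions the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives $P(\Omega^c)\le D(e\gamma/t)^t$. Consequently,
$$
E\|W\mathbf 1_{\Omega^c}\|^2\le n^2\kappa D(e\gamma/t)^t. \tag{B.1}
$$

For real $x$ we have
$$
x\le(x\wedge\zeta)+x^2/\zeta,\qquad e^{x\wedge\zeta}\le1+x+e^\zeta x^2 .
$$
Fix $u\in\mathbb R^D$ and apply these inequalities to $x_i=u^\top v_i$. On $\Omega$ we have $\sum_ix_i^2\le t\kappa\|u\|^2$. With $\nu=\kappa(\gamma e^\zeta+t/\zeta)$, independence gives
$$
E[e^{u^\top W}\mathbf 1_\Omega]\le e^{t\kappa\|u\|^2/\zeta}\prod_iEe^{x_i\wedge\zeta}\le e^{\nu\|u\|^2}.
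$$
Thus $E\exp(u^\top W\mathbf 1_\Omega)\le2e^{\nu\|u\|^2}$.

For a string $\pi$ of probability $p_\pi>0$, let $w_\pi=E[W\mathbf 1_\Omega\mid\Pi=\pi]$. Jensen's inequality gives $p_\pi e^{u^\top w_\pi}\le2e^{\nu\|u\|^2}$. Taking $u=w_\pi/(2\nu)$ yields
$$
\|w_\pi\|^2\le4\nu\log(2/p_\pi).
$$
The weights $4^{-|\pi|}/2$ sum to one over all finite binary strings. Hence $\sum_\pi p_\pi\log(1/p_\pi)\le\log2+E|\Pi|\log4$, and so $\sum_\pi p_\pi\|w_\pi\|^2\le C\nu(1+E|\Pi|)$. Combining this with (B.1) proves the lemma. $\square$

### B.2. A class of data generating processes

Fix $\mathcal T$ as in Remark 3.7. Choose closed intervals $I,I'$ with
$$
\mathcal T-\tau\subset\operatorname{int}I,\qquad I\subset\operatorname{int}I',\qquad I'\subset(-\tau,1-\tau).
$$
We use the following fixed objects.

- The density $f_0$ is the uniform density on $[-\tau,1-\tau]$ convolved with a narrow symmetric $C^\infty$ mollifier. On $I'$ it equals $1$, and its distribution function equals $\tau+y$.
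- The $C^\infty$ function $q$ is supported in $I'\setminus I$. It has integral $-1$ to the left of $I$ and integral $1$ to the right of $I$.
- The regressor is $Z=(1,X^\top)^\top$, where $X$ has a $C^\infty$ density supported in $[-1,1]^{m-1}$. If $m=1$, then $Z=1$.
- The function $g$ is $\phi^{(2m)}$, where $\phi$ is even, $C^\infty$ and supported in $(-1,1)$, with $\phi^{(2m)}(0)=1$. Thus $g(0)=1$, and $g$ integrates to zero over each half-line.

Let $c_0$ be a small constant. For $0<h\le c_0$, $\|b\|_\infty\le c_0$ and $\theta\in\{0,1\}$, let $P_{b,\theta}$ be the law under which $Y$, given $Z=z$, has density
$$
f_0(y)+z^\top b\,q(y)+\theta\,\eta_b(z,y),\qquad \eta_b(z,y)=h^\alpha g\Big(\frac{y-z^\top b}h\Big). \tag{B.2}
$$
We take $c_0$ so small that $mc_0\|q\|_\infty\le1/2$, $|\eta_b|\le1/2$, and $\eta_b$ vanishes for $y\notin I$. Then (B.2) is a density. For $y\in I$, its distribution function is
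$$
\tau+(y-z^\top b)+\theta h^{\alpha+1}\int_{-\infty}^{(y-z^\top b)/h}g(u)\,du .
$$
This depends on $(z,y)$ only through $y-z^\top b$, and the integral vanishes when $|y-z^\top b|\ge h$. For small $c_0$, every conditional quantile with level in $\mathcal T$ therefore lies in $I$ and is linear in $z$. At level $\tau$,
$$
\beta=b,\qquad J=(1+\theta h^\alpha)V. \tag{B.3}
$$
The derivatives of (B.2) up to order $\alpha$ are bounded uniformly in $h$ and $b$. All these laws belong to $\mathcal P_\alpha$ once $M$ is large enough.

Under $\theta=0$, the coefficient $b$ is determined only by the distribution of mass outside $I$. The law of an observation whose response falls in $I$ does not depend on $b$.

### B.3. Reduction to a divergence bound

Fix a procedure with budget $B$. Let $\mathrm{KL}_b$ be the Kullback–Leibler divergence of the law of $(\omega,\Pi_1,\dots,\Pi_S)$ under $P_{b,1}$ from its law under $P_{b,0}$.

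Suppose that $\mathrm{KL}_b\le1/8$ for some $b$. By Pinsker's inequality, the two laws are within $1/4$ in total variation. By (B.3), the two values of $J$ are at least $h^\alpha$ apart. Under one of the two laws, the error is then at least $h^\alpha/2$ with probability at least $3/8$. To prove $\mathcal R\ge h^\alpha/2$, it therefore suffices to find such a $b$ for every procedure.

For $b=0$, the divergence of the full data is at most $CNh^{2\alpha+1}$. Taking $h=ch_0$ proves $\mathcal R\ge cr_0$. We may thus assume that $h_1\wedge h_2>h_0$. The identity $(h_1\sqrt n)^m=(h_0/h_1)^{2\alpha+1}/B$ shows that
$$
h_1>h_0\quad\Longrightarrow\quad h_1<n^{-1/2}\ \text{ and }\ n<N^{2/5}. \tag{B.4}
$$

In the rest of this appendix, $\delta=c_0n^{-1/2}$, and $h$ satisfies $3/N\le h\le c_0(h_1\wedge h_2)$. In particular, $h\le\delta$. Let
$$
\mathcal B=h\mathbb Z^m\cap[-\delta,\delta]^m,\qquad D=|\mathcal B|,
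$$
so that $(\delta/h)^m\le D\le N^m$. We bound the average of $\mathrm{KL}_b$ over $\mathcal B$.

### B.4. The average divergence

**Step 1: the score vector.** Let $Q$ be the law under which $Z$ has the distribution above and $Y$ is independent and uniform on $I$. Under $Q$, the vector $v=(\eta_b(Z,Y))_{b\in\mathcal B}$ is centered.

For fixed $(z,y)$ and fixed slopes, at most three intercepts give $\eta_b(z,y)\ne0$, out of at least $\delta/h$ possible intercepts. Hence
$$
\|v\|^2\le\kappa:=3\|g\|_\infty^2\,Dh^{2\alpha+1}/\delta . \tag{B.5}
$$

For $b-b'=hj$ with $j\in\mathbb Z^m$,
$$
E_Q[\eta_b\eta_{b'}]=|I|^{-1}h^{2\alpha+1}E[(g*g)(Z^\top j)],\qquad g*g=(\phi*\phi)^{(4m)} .
$$
Write $j=(j_0,j')$. The last expectation vanishes unless $|j_0|\le2+\|j'\|_1$. If $j'\ne0$, integrate by parts $4m$ times in a coordinate of $X$ for which the entry of $j'$ is largest in absolute value. This bounds the expectation by $C\|j'\|_\infty^{-4m}$. These bounds are summable over $j\in\mathbb Z^m$. Bounding the operator norm by the largest absolute row sum, we obtain
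$$
\|E_Qvv^\top\|_{\rm op}\le Ch^{2\alpha+1}. \tag{B.6}
$$
By (B.5) and (B.6), $n\|E_Qvv^\top\|_{\rm op}/\kappa\le Cn\delta/D$. So Lemma B.1 applies with
$$
\gamma=C\sqrt n\,(h\sqrt n)^m .
$$

**Step 2: conditioning on the outer observations.** The messages are independent given $\omega$, and $\omega$ has the same law under both hypotheses. Thus $\mathrm{KL}_b=\sum_s\mathrm{KL}_{b,s}$, where $\mathrm{KL}_{b,s}$ is the divergence for $(\omega,\Pi_s)$.

Fix a machine, drop its index from the data and the message, and write $E_0$ for expectation under $P_{0,0}$. Let $\mathcal G$ be generated by $\omega$, the set of indices with $Y_i\notin I$, and the observations with those indices. The likelihood ratios of the local sample are
$$
\frac{dP_{b,0}^n}{dP_{0,0}^n}=L_b=\prod_{i\le n}\{1+Z_i^\top b\,q(Y_i)\},\qquad
\frac{dP_{b,1}^n}{dP_{b,0}^n}=\Lambda_b=\prod_{i\le n}\{1+\eta_b(Z_i,Y_i)\}.
$$
The ratio $L_b$ is $\mathcal G$-measurable. Under every $P_{b,0}$, given $\mathcal G$, the remaining observations are independent with law $Q$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence and applying Jensen's inequality, we get
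$$
\mathrm{KL}_{b,s}\le E_0\Big[L_b\big(E_0[\Lambda_b-1\mid\mathcal G,\Pi]\big)^2\Big].
$$

Write $\Lambda_b-1=W_b+R_b$, where $W_b=\sum_i\eta_b(Z_i,Y_i)$. Let $x=E_Q\eta_b^2\le Ch^{2\alpha+1}$. Since $h\le\delta$, we have $nx\le1$ for small $c_0$. Products over distinct sets of indices are orthogonal given $\mathcal G$, so
$$
E_0[R_b^2\mid\mathcal G]\le(1+x)^n-1-nx\le(nx)^2 .
$$
With $W=(W_b)_{b\in\mathcal B}$ and $L^*=\max_{b\in\mathcal B}L_b$, it follows that
$$
\frac1D\sum_{b\in\mathcal B}\mathrm{KL}_{b,s}\le\frac2D\,E_0\Big[L^*\big\|E_0[W\mid\mathcal G,\Pi]\big\|^2\Big]+Cn^2h^{4\alpha+2}. \tag{B.7}
$$

**Step 3: the factor $L^*$.** Let $U=\sum_iZ_iq(Y_i)$. Since $\log(1+x)\le x$, we have $L^*\le\exp(\delta\|U\|_1)$. Choose a corner $b\in\{-\delta,\delta\}^m$ with $b^\top U=\delta\|U\|_1$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$
\log L_b\ge\delta\|U\|_1-nm^2\delta^2\|q\|_\infty^2\ge\delta\|U\|_1-\tfrac14 .
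$$
Thus $L^*\le2\sum_{b\in\{-\delta,\delta\}^m}L_b$. The laws $P_{b,0}$ at the corners belong to the model, so the budget applies to them. This gives
$$
E_0[L^*(1+|\Pi|)]\le2^{m+1}(1+B),\qquad E_0L^*\le2^{m+1}. \tag{B.8}
$$

**Step 4: the bound.** Apply Lemma B.1 conditionally on $\mathcal G$ in (B.7). Use (B.5) and (B.8), and sum over the machines. For $t\ge\gamma$ and $\zeta>0$,
$$
\frac1D\sum_{b\in\mathcal B}\mathrm{KL}_b\le\frac{CNh^{2\alpha+1}}{\sqrt n}\Big\{B\Big(\gamma e^\zeta+\frac t\zeta\Big)+N^{m+2}\Big(\frac{e\gamma}t\Big)^t\Big\}+CNnh^{4\alpha+2}. \tag{B.9}
$$
Since $h\le h_2$, the last term is at most $Cn^2(\log N)^2/N$. By (B.4), this tends to zero uniformly. The definitions of $h_1$ and $h_2$ give
$$
\frac{NBh^{2\alpha+1}}{\sqrt n}=\Big(\frac h{h_2}\Big)^{2\alpha+1}\log N,\qquad
\frac{NBh^{2\alpha+1}}{\sqrt n}\,\gamma=C\Big(\frac h{h_1}\Big)^{2\alpha+1+m}. \tag{B.10}
$$

### B.5. Choice of parameters

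For (3.3), take $\zeta=1$ and $t=e^2\gamma+(m+2)\log N$. Then $(e\gamma/t)^t\le e^{-t}\le N^{-m-2}$. By (B.10), the right side of (B.9) is at most
$$
C\Big(\frac h{h_1}\Big)^{2\alpha+1+m}+C\Big(\frac h{h_2}\Big)^{2\alpha+1}(\log N)^2+o(1).
$$
This is below $1/8$ for $h=c\{h_1\wedge h_2(\log N)^{-1/\alpha}\}$, with $c$ small and $N$ large.

For (3.4), suppose that $r_2\le N^{-a}r_1$ and take $h=ch_2$ with $c\le c_0$. The value of $\gamma$ increases with $h$, so (B.10) at $h=h_2$ gives
$$
\gamma\le\frac C{\log N}\Big(\frac{h_2}{h_1}\Big)^{2\alpha+1+m}\le N^{-2a}
$$
for large $N$. Take $\zeta=a\log N$ and $t=e\vee\{(m+3)/(2a)\}$. Then $\gamma e^\zeta\le N^{-a}$ and $(e\gamma/t)^t\le N^{-m-3}$. The expression in braces in (B.9) is therefore at most $C_aB/\log N$. By (B.10), the right side of (B.9) is at most $C_ac^{2\alpha+1}+o(1)$. This is below $1/8$ if $c$ is small enough in terms of $a$.

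Both choices satisfy $h\ge3/N$ for large $N$, because $h_1\wedge h_2>h_0$. In each case some $b\in\mathcal B$ has $\mathrm{KL}_b\le1/8$, and Section B.3 completes the proof. $\square$

## Appendix C. Proofs of the upper bounds and remaining corollaries

### C.1. Proof of Theorem 3.5

We show that for $B\ge\log N$ the procedure of Section 4 has expected message lengths at most $CB$, and error at most $Ch^\alpha$ with probability at least $3/4$. Running it with $B/C$ in place of $B$ then proves the theorem, since this changes $r$ by at most a constant factor. Note that $h\to0$ uniformly, and that $h^\alpha\ge r_0\ge N^{-1/2}$.

**Step 1: the pilots.** We can choose $C_1$ so that $P(\|b_s-\beta\|>\delta)\le1/100$ for all $n$. For large $n$ this follows from Lemma A.1. For bounded $n$ it follows because $b_s$ and $\beta$ are bounded.

By Markov's inequality, with probability at least $0.95$, the pilot $b_1$ and at least half of the pilots in each group lie within $\delta$ of $\beta$. Condition on pilots with this property. Each nonempty group then has at least $S/6$ retained machines, and every retained pilot lies within $3\delta$ of $\beta$.

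**Step 2: the estimator $\tilde\beta$.** We claim that, with conditional probability at least $0.95$,
$$
\|\tilde\beta-\beta\|\le\delta\wedge CN^{-1/2}. \tag{C.1}
$$
This is immediate if $S<S_0$. Otherwise let $t\le\delta\wedge\delta_0$. If $\|b-\beta\|\le t$ and $s$ is retained, then $|Z_{is}^\top(b-b_s)|\le4M\delta$. Since $d(e,u)=0$ for $|e|\ge|u|$, the indicator in (4.1) has no effect at such $b$. Moreover,
$$
EU_s=\mu(b_s),\qquad E\,d\big(e_{is},Z_{is}^\top(b-b_s)\big)=\mathcal L(b)-\mathcal L(b_s)-\mu(b_s)^\top(b-b_s).
$$
Hence $E[\Phi(b)-\Phi(\beta)]=\mathcal L(b)$.

The function $d(e,\cdot)$ is $1$-Lipschitz, and an observation is close with probability at most $C\delta$. Apply (A.2) with $x_{is}=Z_{is}\mathbf 1\{|e_{is}|\le5M\delta\}$, and bound the linear term of $\Phi$ by its variance. Since $k\ge\sqrt n/2$, this gives
$$
E\sup_{\|b-\beta\|\le t}|\Phi(b)-\Phi(\beta)-\mathcal L(b)|\le Ct\Big\{\frac1{\sqrt N}+\Big(\frac\delta{Sk}\Big)^{1/2}\Big\}\le\frac{Ct}{\sqrt N}.
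$$
The signs of the $e_{is}$ are sent exactly. The criterion formed from the rounded messages is therefore convex and differs from $\Phi$ by $O(N^{-2})$ on the search region.

Take $t=C_2/\sqrt N$ with $C_2\ge2$ large, and set $S_0=C_2^2$. Then $t\le\delta\wedge\delta_0$ for $S\ge S_0$ and large $N$. By (A.1) and Markov's inequality, with probability at least $0.95$ the received criterion is larger on the whole sphere $\|b-\beta\|=t$ than at $\beta$. The search region contains this sphere and its center. Convexity gives (C.1).

Condition also on the first group, and assume (C.1). Define
$$
J_h(b)=E[ZZ^\top K_h(Y-Z^\top b)]=E\Big[ZZ^\top\!\int K(u)f\big(Z^\top(b-\beta)+hu\,\big|\,Z\big)\,du\Big].
$$
Its derivatives up to order $\alpha$ are bounded uniformly in $h$, and $\|J_h(\beta)-J\|\le Ch^\alpha$. Thus
$$
\|J_h(\tilde\beta)-J\|\le Ch^\alpha. \tag{C.2}
$$
Every retained pilot is within $4\delta$ of $\tilde\beta$. The observations of the second group that were not used for pilots are independent of everything conditioned on. It remains to estimate $J_h(\tilde\beta)$ to within $Ch^\alpha$ with conditional probability at least $0.9$.

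**Step 3: the lattice scheme.** Here $h=h_0\vee h_1$. Every retained machine lists all the interpolation nodes, and its list has at most $C\{1+(h\sqrt n)^{-m}\}$ points. For large $N$, since $B\ge\log N$, it reports any given node with probability at least
$$
p=1\wedge cB(h\sqrt n)^m,
$$
and $p<1$ only if $h\sqrt n<1$. The definitions of $h_0$ and $h_1$ give $Nph^{2\alpha+1}\ge c$.

If $p=1$, every node has at least $S/6$ reports. If $p<1$, then $Sp\ge c/(nh^{2\alpha+1})\ge ch^{1-2\alpha}\to\infty$. The selections are independent across machines. By Chebyshev's inequality, all $\alpha^m$ nodes then have at least $Sp/12$ reports with probability tending to one, uniformly.

Given the selections, the reports at a node $v$ are independent, with mean $J_h(v)$ and entrywise variance at most $C/(nh)$. This includes the variance of the rounding. Their average has mean squared error at most $C/(Nph)\le Ch^{2\alpha}$.

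The interpolation weights are bounded and reproduce polynomials of degree less than $\alpha$. By Taylor's theorem, interpolating the exact values $J_h(v)$ gives $J_h(\tilde\beta)+O(h^\alpha)$. Markov's inequality and (C.2) give the required error bound.

**Step 4: the forwarding scheme.** Here $h=h_0\vee h_2<h_1$, so $h\le\delta$ by (B.4). On a retained machine, an observation with $|Y_{is}-Z_{is}^\top\tilde\beta|\le h$ has $|e_{is}|\le4M\delta+h\le5M\delta$. Every one of the first $k'$ observations that has nonzero kernel weight is therefore sent.

Up to a rounding error $O(N^{-2}h^{-2})$, the output is an average of at least $Sk'/6$ independent terms. These have mean $J_h(\tilde\beta)$ and entrywise variance at most $C/h$. Since
$$
Sk'\ge\frac N2\wedge\frac{NB}{\sqrt n\log N}\ge\frac12h^{-2\alpha-1},
$$
the mean squared error is at most $Ch^{2\alpha}$. Markov's inequality and (C.2) again give the required bound. In either scheme, the total failure probability is at most $0.05+0.05+0.1<1/4$.

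**Step 5: message lengths.** The following bounds hold for all values of the pilots and all $P\in\mathcal P_\alpha$. A pilot, a vector $U_s$ or a close observation takes $O(\log N)$ bits. An observation is close with probability at most $Cn^{-1/2}$. A machine in the first group thus sends $O(\log N)$ bits on average. A machine in the forwarding scheme sends on average $O(\log N+k'n^{-1/2}\log N)=O(B)$ bits.

In the lattice scheme, all transmitted integers are bounded by a power of $N$. If $h\sqrt n\ge1$, the list has bounded size, and $O(\log N)$ bits suffice. If $h\sqrt n<1$, any two listed points $v,v'$ are within $Cn^{-1/2}$ of each other. Since $J_h$ is Lipschitz,
$$
E\|T_s(v)-T_s(v')\|\le C(nh)^{-1/2}+Cn^{-1/2}\le C(nh)^{-1/2}.
$$
Each integer difference therefore has bounded expected absolute value, and takes $O(1)$ bits on average. The first matrix and the starting position take $O(\log N)$ bits. The total is $O(B)$. $\square$

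### C.2. Proof of Corollary 3.6

For $B\asymp\log N$, the stated condition on $S$ is equivalent to $r_1=O(r_0)$. Sufficiency follows from Theorem 3.5.

If the condition fails, pass to a subsequence along which $r_1/r_0\to\infty$. We also have $r_2/r_0\asymp n^{\alpha/(4\alpha+2)}\to\infty$, and $\alpha/(4\alpha+2)\ge1/5$. Along indices with $n\ge(\log N)^6$, it follows that $r_2/(r_0\log N)\to\infty$. Then (3.3) gives $\mathcal R/r_0\to\infty$.

Along the remaining indices, $r_1=N^{-\alpha/(2\alpha+1+m)+o(1)}$ and $r_2=N^{-\alpha/(2\alpha+1)+o(1)}$. Thus (3.4) applies with a fixed $a>0$, and again $\mathcal R/r_0\to\infty$. $\square$

### C.3. Proof of Corollary 4.1

Steps 1, 2 and 5 of Section C.1 give (C.1) with probability at least $0.9$, using $O(\log N)$ expected bits per machine. The bound (C.2) holds with $h=h_0$, and is unaffected by rounding $\tilde\beta$ to within $N^{-2}$ before it is broadcast.

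Given the pilots and the first group, the average of the second-round matrices has mean $J_{h_0}(\tilde\beta)$ and entrywise variance at most $C/(Nh_0)=Ch_0^{2\alpha}$. Sending each matrix to within $N^{-2}$ takes $O(\log N)$ bits. Chebyshev's inequality completes the proof. $\square$
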